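# One Potential Suffices: Byzantine Resilience of MULTI-KRUM via a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Damaskinos et al. (2019) that MULTI-KRUM is weakly Byzantine-resilient for all $n\ge 2f+3$ and $m\le n-f-2$. The known argument first confines the iterates, needs moments up to order four, and applies the quasi-martingale convergence theorem three times. Ours sums one descent inequality for an explicit potential. It has no confinement step, uses no martingale theory, and works under weaker assumptions. We also prove a precise form of the accompanying slowdown bound and extend both results to BULYAN.

## 1 INTRODUCTION

Large learning models are trained on many machines, and some of these machines may fail or lie. A server that averages the gradients it receives can be steered anywhere by one such *Byzantine* worker. A robust *gradient aggregation rule* (GAR) is meant to prevent this. MULTI-KRUM (Blanchard et al., 2017) is a popular example: it averages the $m$ gradients that lie closest to their neighbors.

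The main theorem behind the AGGREGATHOR system (Damaskinos et al., 2019, Theorem 1 of the supplement) says that stochastic gradient descent (SGD) with MULTI-KRUM converges almost surely despite $f$ Byzantine workers, and is not much slower than averaging when there are none. Its convergence proof has a geometric half, which bounds the error of one aggregation, and a dynamical half, which follows the iterates. A short argument for the geometric half is now available (Bareilles et al., 2026). The dynamical half has remained long. The cost is not assumed to have a globally Lipschitz gradient, so the iterates are shown to be bounded before the cost is used as a potential. The simplification of Roberts & Smyth (2022) assumes a globally Lipschitz gradient and gives up almost sure convergence.

We simplify the dynamical half without either concession, using two observations.

1. The hypotheses make the *mean square* error of MULTI-KRUM a fraction of $\|\nabla Q\|^2$, where $Q$ is the cost. The original proof keeps such a bound only for the bias.
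2. For suitable constants $R$ and $H$, the potential
$$W(x)=\tfrac12(\|x\|-R)_+^2-\tfrac12(H-Q(x))_+^2$$
has a globally Lipschitz gradient even when $Q$ does not. At every point, a small step of size $\gamma$ lowers it in expectation by a fixed multiple of $\gamma\|\nabla Q\|^2$.

Boundedness of the iterates then follows from convergence instead of preceding it.

We fix the model in §2, prove the main theorem in §3, and treat BULYAN in §4. We compare with earlier proofs in §5 and conclude in §6. A few phrases in the original statements need a precise reading. We give it in §2.2, and Appendix A shows that the stronger readings are false.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Stochastic Gradient Descent

A server minimizes $Q:\mathbb R^d\to\mathbb R$, starting from a fixed point $x_1$. At step $t$ it receives vectors $V_1,\dots,V_n$, aggregates them into $F_t$, and sets
$$x_{t+1}=x_t-\gamma_tF_t .$$
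At most $f$ workers are Byzantine. For the analysis we number the workers so that $1,\dots,n-f$ are correct. Given the history $\mathcal P_t$ before step $t$, their vectors are independent copies of an estimator $G(x_t)$. The other vectors are arbitrary and may depend on the correct ones. We write $d\,\sigma(x)^2=\mathbb E\|G(x)-\nabla Q(x)\|^2$ and $a_+=\max(a,0)$.

**Assumptions.** There are constants $B,R,\epsilon>0$ and angles $\alpha,\beta\ge0$ with $\alpha+\beta<\pi/2$ such that:

- **(A1)** $Q\ge0$, and $\nabla Q$ exists and is locally Lipschitz.
- **(A2)** $\gamma_t\ge 0$, $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$.
- **(A3)** $\mathbb EG(x)=\nabla Q(x)$ and $\|\nabla Q(x)\|\le B(1+\|x\|)$ for all $x$.
- **(A4)** $\sqrt{2n}\,\sqrt d\,\sigma(x)\le\|\nabla Q(x)\|\sin\alpha$ for all $x$.
- **(A5)** If $\|x\|\ge R$, then $\|\nabla Q(x)\|\ge\epsilon$ and $\langle x,\nabla Q(x)\rangle\ge\|x\|\,\|\nabla Q(x)\|\cos\beta$.

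Each is implied by the corresponding hypothesis (i)–(v) of Damaskinos et al. (2019, Lemma 2). They require $Q\in C^3$, $\sum_t\gamma_t^2<\infty$, and $\mathbb E\|G(x)\|^r\le A_r+B_r\|x\|^r$ for $r=2,3,4$. Their (v) is (A5). Their (iv) is (A4) with $\sqrt{2n}$ replaced by
$$\eta(n,f)=\sqrt{2\Big(n-f+\frac{fm+f^2(m+1)}{m}\Big)}\ \ge\ \sqrt{2n}.$$
(Their derivation, for $m=n-f-2$, ends with the denominator $n-2f-2$, which only increases $\eta$.)

### 2.2 Byzantine Resilience

**Weak resilience.** A GAR is *weakly resilient* if, whatever the Byzantine workers do, $\nabla Q(x_t)\to0$ almost surely. By (A5), the iterates are then bounded and approach the set of critical points. This is the conclusion of the original convergence lemma. Definition 1 of the original supplement speaks of convergence to a single point, which can fail even without noise or faults (§A.1).

**Slowdown.** Damaskinos et al. compare the speed of a GAR with that of averaging but do not formally define speed. We measure it by the expected decrease of the cost in one step,
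$$\Delta(F)=Q(x)-\mathbb E\,Q(x-\gamma F).$$
As usual for rates, in this comparison only, $\nabla Q$ is $L$-Lipschitz and $0<\gamma\le1/L$. A GAR has *slowdown ratio at least $s$* if $\Delta(F)\ge s\,\Delta(\bar V)$ for all $x$ and all such $\gamma$ when every worker is correct. Here $\bar V$ is the average of the $n$ vectors. Comparing mean square errors instead would make the claimed bound false (§A.2).

**Strong resilience.** A weakly resilient GAR is *strongly resilient* if each coordinate of its output is within $O(1/\sqrt d)$, in expectation, of that of a correct gradient. Let $\sigma_i^2$ be the variance of coordinate $i$ of $G$, so that $\sigma^2$ is the mean of the $\sigma_i^2$. The bound refers to the scaling $\|\nabla Q\|=O(1)$ and $\sigma_i=O(\sigma)$. Some such convention is necessary (§A.3). Theorem 2 also gives a bound that holds without it.

### 2.3 Algorithms

The *neighbors* of $i$ are the $n-f-2$ indices $j\ne i$ for which $V_j$ is closest to $V_i$. The *score* of $i$ is
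$$s(i)=\sum_{j\text{ neighbor of }i}\|V_i-V_j\|^2 .$$
MULTI-KRUM outputs the average of the $m$ vectors of lowest score.

BULYAN selects the vectors of $\theta\ge2f+1$ distinct workers. In each coordinate it averages the $\theta-2f$ selected values closest to their median. For even $\theta$, the median is the midpoint of the two middle values. AGGREGATHOR makes the selection with MULTI-KRUM, taking $\theta=m\le n-2f-2$, which requires $n\ge4f+3$. All ties may be broken in any measurable way.

## 3 MULTI-KRUM: WEAK RESILIENCE AND SLOWDOWN

**Theorem 1.** *Let $n\ge2f+3$ and $1\le m\le\tilde m=n-f-2$, and assume (A1)–(A5).*

*(i) MULTI-KRUM is weakly resilient against $f$ Byzantine workers.*

*(ii) Its slowdown ratio is at least $1/8$, and hence is $\Omega(\sqrt{\tilde m/n})$.*

**Proof of (i).** Lemma 1 bounds the error of one aggregation, and Lemma 2 turns that bound into convergence. Lemma 1 adapts the argument of Allouah et al. (2023) and Bareilles et al. (2026).

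**Lemma 1.** *If the correct vectors are independent with mean $g$ and $\mathbb E\|V_j-g\|^2=d\sigma^2$, then the output $F$ of MULTI-KRUM satisfies*
$$\mathbb E\|F-g\|^2\le\frac{6(n-f)-8}{n-2f-1}\,d\sigma^2\le 2n\,d\sigma^2 .$$

*Proof.* Translate all vectors so that $g=0$. Put $S=\sum_{j\le n-f}\|V_j\|^2$ and $q=n-2f-1\ge2$.

Any index $i$ and its neighbors make up $n-f-1$ indices, so at least $q$ of them lie in $\{1,\dots,n-f\}$. Summing $\|V_i\|^2\le2\|V_i-V_j\|^2+2\|V_j\|^2$ over $q$ such indices $j$ gives
$$q\|V_i\|^2\le2s(i)+2S.$$
Average this over the selected indices, whose total score is at most that of the correct workers $1,\dots,m$. By convexity,
$$q\|F\|^2\le\frac2m\sum_{i=1}^m s(i)+2S. \tag{1}$$

The score of a correct worker is at most its total squared distance to any fixed $n-f-2$ other correct workers. Its expectation is thus at most $2(n-f-2)d\sigma^2$. Since $\mathbb ES=(n-f)d\sigma^2$, the first inequality follows. The second is clear if $q\ge3$. If $q=2$, it reduces to $3f+5\le4f+6$. ∎

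**Lemma 2.** *Assume (A1), (A2), (A5) and the growth bound in (A3). Write $g_t=\nabla Q(x_t)$. If*
$$\mathbb E\big[\|F_t-g_t\|^2\mid\mathcal P_t\big]\le\|g_t\|^2\sin^2\alpha\quad\text{for all }t, \tag{2}$$
*then $g_t\to0$ almost surely.*

*Proof.* From (2) we get
$$\big\|\mathbb E[F_t\mid\mathcal P_t]-g_t\big\|\le\|g_t\|\sin\alpha,\qquad \mathbb E\|F_t\|^2\le4\,\mathbb E\|g_t\|^2 . \tag{3}$$
By induction and (A3), $x_t$, $g_t$ and $F_t$ are square integrable, so all expectations below are finite.

**(The potential).** Let $H=1+\max_{\|x\|\le R+1}Q(x)$ and
$$W(x)=\tfrac12(\|x\|-R)_+^2-\tfrac12(H-Q(x))_+^2\ \ge\ -\tfrac12H^2 .$$
Then
$$\nabla W(x)=(\|x\|-R)_+\frac{x}{\|x\|}+(H-Q(x))_+\nabla Q(x).$$
The first term is $x$ minus its projection onto the ball of radius $R$, so it is Lipschitz. Outside that ball, (A5) makes $Q$ increase at rate at least $\epsilon\cos\beta$ along every ray from the origin. The second term therefore has compact support. Being locally Lipschitz, it is Lipschitz too. Let $K$ be a Lipschitz constant of $\nabla W$.

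Let $g=\nabla Q(x)$, and let $u$ be any vector with $\|u-g\|\le\|g\|\sin\alpha$. By (A5) and Cauchy–Schwarz,
$$\langle\nabla W(x),u\rangle\ge(\cos\beta-\sin\alpha)(\|x\|-R)_+\|g\|+(1-\sin\alpha)(H-Q(x))_+\|g\|^2 .$$
Both coefficients are positive, because $\alpha+\beta<\pi/2$. If $\|x\|\le R+1$, then $H-Q(x)\ge1$. Otherwise, (A3) gives $\|g\|\le B(R+2)(\|x\|-R)$. So there is a constant $c>0$, independent of $x$ and $u$, with
$$\langle\nabla W(x),u\rangle\ge c\|g\|^2 . \tag{4}$$

**(Telescoping).** Since $\nabla W$ is $K$-Lipschitz,
$$W(x_{t+1})\le W(x_t)-\gamma_t\langle\nabla W(x_t),F_t\rangle+\tfrac K2\gamma_t^2\|F_t\|^2 .$$
Take expectations, and use (3) and (4) with $u=\mathbb E[F_t\mid\mathcal P_t]$:
$$\mathbb EW(x_{t+1})\le\mathbb EW(x_t)-\gamma_t(c-2K\gamma_t)\,\mathbb E\|g_t\|^2 .$$
For large $t$ we have $c-2K\gamma_t\ge c/2$. As $W$ is bounded below, summing gives
$$\sum_t\gamma_t\,\mathbb E\|g_t\|^2<\infty. \tag{5}$$

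**(Convergence).** The function $\min(\|\nabla Q\|,\epsilon)$ is locally Lipschitz and, by (A5), constant outside a ball. It is thus $\ell$-Lipschitz for some $\ell$. Its values $a_t=\min(\|g_t\|,\epsilon)$ satisfy $|a_{t+1}-a_t|\le\ell\gamma_t\|F_t\|$. By (3) and Cauchy–Schwarz,
$$\mathbb E|a_{t+1}^2-a_t^2|\le\mathbb E\big[2\ell\gamma_t\|g_t\|\|F_t\|+\ell^2\gamma_t^2\|F_t\|^2\big]\le4\ell(1+\ell\gamma_t)\,\gamma_t\,\mathbb E\|g_t\|^2 .$$
By (5), the sums $\sum_t|a_{t+1}^2-a_t^2|$ and $\sum_t\gamma_ta_t^2$ have finite expectation, so both are almost surely finite. The first shows that $a_t^2$ has a limit. The second, with $\sum_t\gamma_t=\infty$, shows that the limit is $0$. Hence $g_t\to0$. ∎

Lemma 1, applied conditionally on $\mathcal P_t$, and (A4) give (2). Lemma 2 then proves (i).

**Proof of (ii).** Fix $x$ and let $g=\nabla Q(x)$. All workers are now correct, so convexity and (A4) give
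$$\mathbb E\|F-g\|^2\le\frac1m\sum_{j=1}^n\mathbb E\|V_j-g\|^2\le\frac{\|g\|^2}{2m}. \tag{6}$$
Since $L\gamma\le1$, the decrease $Q(x)-Q(x-\gamma u)$ differs from $\gamma\langle g,u\rangle$ by at most $\frac\gamma2\|u\|^2$, for every $u$. Therefore
$$\Delta(F)\ge\tfrac\gamma2\big(\|g\|^2-\mathbb E\|F-g\|^2\big)\ge\tfrac\gamma4\|g\|^2, \tag{7}$$
whereas
$$\Delta(\bar V)\le\gamma\|g\|^2+\tfrac\gamma2\big(\|g\|^2+d\sigma^2/n\big)\le2\gamma\|g\|^2 .$$
Thus $\Delta(F)\ge\Delta(\bar V)/8$. ∎

**Other measures of speed.** Summing (7) along a run with $\gamma_t\le1/L$ gives
$$\min_{t\le T}\mathbb E\|\nabla Q(x_t)\|^2\le \frac{4Q(x_1)}{\sum_{t\le T}\gamma_t},$$
which is twice the standard bound for noiseless gradient descent. If no constant $L$ exists, (6) still compares first-order progress: $\langle\mathbb EF,g\rangle\ge(1-1/\sqrt{2m})\,\langle\mathbb E\bar V,g\rangle$.

**$(\alpha,f)$-resilience.** This intermediate property of the original proof is not needed above, but it also follows. Its angle condition, $\langle\mathbb EF,g\rangle\ge(1-\sin\alpha)\|g\|^2$, comes from (3). For its moment condition, note that (1) holds without translating the vectors. It gives $\|F\|^2\le C\sum_{j\le n-f}\|V_j\|^2$, and so $\mathbb E\|F\|^r\le C_r\,\mathbb E\|G\|^r$ for $r=2,3,4$, with constants depending only on $n$ and $r$.

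## 4 BULYAN: STRONG RESILIENCE AND SLOWDOWN

The companion theorem on AGGREGATHOR needs only one more inequality, about real numbers. We write $v[i]$ for coordinate $i$ of $v$.

**Theorem 2.** *Let $n\ge4f+3$ and assume (A1)–(A5). Let $F$ be the output of BULYAN at $x$, with any rule for selecting its $\theta\ge2f+1$ workers.*

*(i) BULYAN is strongly resilient. More precisely, it is weakly resilient, and for every coordinate $i$,*
$$\mathbb E\big|F[i]-V_1[i]\big|\le2\sqrt n\,\sigma_i .$$
*If $\sigma_i\le\lambda\sigma$, the right side is at most $\sqrt2\,\lambda\|\nabla Q(x)\|/\sqrt d$.*

*(ii) Its slowdown ratio is at least $1/8$, and hence is $\Omega(\sqrt{(n-2f-2)/n})$.*

**Proof of (i).** We work one coordinate at a time.

**Lemma 3.** *Among $\theta\ge2f+1$ real numbers, let all but at most $f$ be called correct. Let $z$ be the average of the $b=\theta-2f$ numbers closest to the median $\mu$. Then $z^2$ is at most $3/2$ times the sum of the squares of the correct numbers.*

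*Proof.* The claim is clear if $z$ lies between the smallest and largest correct numbers. This is the case if $f=0$. It is also the case if $b\le2$, since each averaged number then equals a middle order statistic. By symmetry, we may therefore assume that $f\ge1$, $b\ge3$ and $z>v$, where $v$ is the largest correct number.

At least $\theta/2-f=b/2>1$ correct numbers lie in $[\mu,v]$. In particular, the second largest correct number $w$, counted with multiplicity, satisfies $w\ge\mu$. All of these numbers are averaged, because some averaged number exceeds $v$.

Among the $2f$ discarded numbers there is a correct one, $u$, and necessarily $u<\mu$. No averaged number is farther from $\mu$ than $u$ is, so each is at most $2\mu-u\le2w-u$. At least half of them are at most $v$. Hence
$$v<z\le\tfrac12(v+2w-u),$$
and Cauchy–Schwarz gives $z^2\le\frac32(u^2+v^2+w^2)$. ∎

Let $g=\nabla Q(x)$, and apply Lemma 3 to the selected values $V_j[i]-g[i]$. Including the unselected correct workers only enlarges the sum, so
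$$(F[i]-g[i])^2\le\tfrac32\sum_{j\le n-f}(V_j[i]-g[i])^2 .$$
Thus $\mathbb E(F[i]-g[i])^2\le\frac32n\sigma_i^2$. Summing over $i$ and using (A4) gives (2), so Lemma 2 yields weak resilience. Moreover,
$$\mathbb E|F[i]-V_1[i]|\le\big(\sqrt{3n/2}+1\big)\sigma_i\le2\sqrt n\,\sigma_i .$$
The last assertion of (i) follows from (A4).

**Proof of (ii).** Each coordinate of $F$ is an average over $\theta-2f\ge1$ distinct workers. So (6) holds with $\theta-2f$ in place of $m$, and the proof of Theorem 1(ii) applies unchanged. ∎

## 5 RELATED WORK

Theorems 1 and 2 are due to Damaskinos et al. (2019), up to the weaker assumptions and the explicit formulations of §2. Krum and MULTI-KRUM come from Blanchard et al. (2017), and BULYAN from El Mhamdi et al. (2018).

Short error bounds for variants of Krum appear in Karimireddy et al. (2022) and Allouah et al. (2023). The former also note that the original analysis of Krum overlooks the dependence of the selected index on the sample. Farhadkhani et al. (2022) bound the error of a variant of MULTI-KRUM by the diameter of the correct vectors. Bareilles et al. (2026) bound it by their empirical variance, with $n-f-1$ neighbors. Lemma 1 is their argument with $n-f-2$ neighbors, centered at the true gradient, and we claim no new idea for it. The rule in Lemma 3 is the "mean around median" also studied by Xie et al. (2018). Sharma et al. (2027) observe, for a trimmed-mean variant of BULYAN, that the error bound uses only the distinctness of the selected workers.

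Our main contribution is the proof of Lemma 2. The simplest earlier route to Theorem 1(i) that we know combines the bound of Bareilles et al. with the convergence argument of Bottou (1998), as adapted by Blanchard et al. and Damaskinos et al. Table 1 compares the two.

*Table 1.* What the convergence proofs use.

| | Earlier argument | Lemma 2 |
|---|---|---|
| Prior proof that the iterates are bounded | yes | no |
| Uses of the quasi-martingale theorem | 3 | 0 |
| Moments of the aggregate | up to 4 | up to 2 |
| Regularity of $Q$ | $C^3$ | locally Lipschitz gradient |
| Learning rates, besides $\sum\gamma_t=\infty$ | $\sum\gamma_t^2<\infty$ | $\gamma_t\to0$ |

The earlier argument applies to every $(\alpha,f)$-resilient rule. Ours needs the mean square bound (2), which both rules considered here satisfy. Roberts & Smyth (2022) also treat every $(\alpha,f)$-resilient rule and do not need (A5). However, they assume a globally Lipschitz gradient and obtain $\min_{t\le T}\mathbb E\|\nabla Q(x_t)\|\to0$ rather than almost sure convergence.

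Several ingredients of our proof are classical. Potentials with Lipschitz gradient are standard in stochastic approximation (Polyak & Tsypkin, 1973). The first term of $W$ is a quadratic counterpart of Bottou's quartic confinement function. Inequality (7) is the usual descent estimate for inexact gradients (see Ajalloeian & Stich, 2020), a viewpoint that Gaucher et al. (2026) apply to Byzantine learning. It is known that noise proportional to the gradient removes the need for square-summable steps (Schmidt & Le Roux, 2013). Passing from (5) to a limit by controlling the variation of the gradient norm follows Bottou (1998) and Bertsekas & Tsitsiklis (2000). What we have not seen elsewhere is the merging of the confinement term and a truncated cost into one potential for which (4) holds on all of $\mathbb R^d$.

## 6 CONCLUDING REMARKS

The weak resilience of MULTI-KRUM follows from one mean square estimate and one telescoping sum. The same proof covers any GAR that satisfies (2), and it also allows any constant learning rate $0<\gamma\le c/(4K)$.

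The restrictive assumption is (A4), inherited from the original theorem: it forces the noise to vanish at critical points. It cannot simply be dropped (§A.2). Handling persistent noise calls for a change in the algorithm, such as momentum at the workers (Farhadkhani et al., 2022).

## A. APPENDIX: LIMITS OF THE STATEMENTS

These examples justify the readings adopted in §2.2. The proofs above do not use them. All workers are correct in each example.

### A.1 The iterates need not converge to a point

There is a $C^\infty$ function $Q$ on $\mathbb R^2$ for which $y'=-\nabla Q(y)$ has a bounded solution on $[0,\infty)$ with no limit (Palis & de Melo, 1982; Absil et al., 2005). Since $\int_0^\infty\|y'\|^2<\infty$, the sequence $y(0),y(1),\dots$ has no limit either. Modify $Q$ away from this solution so that it equals $\|x\|^2$ far from the origin, and add a constant to make it non-negative. Its gradient is now $L$-Lipschitz for some $L$. Take $\sigma=0$, so that SGD with MULTI-KRUM is gradient descent.

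Let $E_j$ be the map that performs $N_j\ge\max(2^j,2L)$ gradient steps of size $1/N_j$. It is a bijection whose inverse is $\Lambda$-Lipschitz, with $\Lambda=e^{2L}$. By the convergence of Euler's method, we can choose $N_j$ so that
$$\|E_j(y(j-1))-y(j)\|\le(2\Lambda)^{-j}.$$
For fixed $i$, the point $E_{i+1}^{-1}\circ\dots\circ E_j^{-1}(y(j))$ then moves by at most $2^{-j}$ when the index passes from $j-1$ to $j$. It therefore converges to a point $z_i$ with $\|z_i-y(i)\|\le2^{-i}$, and $z_i=E_i(z_{i-1})$.

Gradient descent from $z_0$ with these steps visits every $z_i$, so it does not converge. Yet all the original hypotheses hold, including $\sum\gamma_t=\infty$ and $\sum\gamma_t^2=\sum1/N_j<\infty$.

### A.2 Selected gradients are not independent samples

The original slowdown argument treats MULTI-KRUM as an average of $m$ independent unbiased estimators. Selection destroys this property.

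Let $d=1$, $Q(x)=x^2/2$, $f=\lfloor n/5\rfloor$ and $G(x)=x+\xi-\frac1{10}$, where $\xi$ is Bernoulli with mean $\frac1{10}$. Break ties by index. With probability tending to $1$ as $n\to\infty$, at most $f$ workers draw $\xi=1$. These workers then have positive score and all others have score zero, so $F=x-\frac1{10}$.

The mean square error of MULTI-KRUM thus tends to $\sigma^2/9$, even for $m=\tilde m$, while that of averaging is $\sigma^2/n$. Rescaling the noise to satisfy (A4) does not change this ratio.

Without rescaling, the bias $\delta=\mathbb EF-x$ does not depend on $x$ and is nonzero for large $n$. Under (A2), MULTI-KRUM then gives $\mathbb Ex_t\to-\delta$, while averaging gives $\mathbb Ex_t^2\to0$. So the slowdown claim also needs a hypothesis such as (A4).

### A.3 The $1/\sqrt d$ bound needs evenly spread noise

Take a one-dimensional instance whose noise has a density, with $\theta-2f\ge2$. The output of BULYAN almost surely differs from every input, so $\mathbb E\min_j|F[1]-V_j[1]|>0$. Now pad all gradients with $d-1$ zero coordinates. This changes neither that expectation nor $\|g\|$ nor the total variance $d\sigma^2$. The error in the first coordinate therefore does not decay with $d$.
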